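\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algo}[theorem]{Algorithm}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmax}{argmax}
\renewcommand\leq{\leqslant}
\renewcommand\geq{\geqslant}
\newcommand\E{\mathbb E}
\newcommand\p{\mathbb P}
\newcommand\R{\mathbb R}
\newcommand\II{\mathbf 1}
\newcommand\KL{\mathcal K}
\newcommand\fhat{\widehat f}
\newcommand\that{\widehat\theta}
\newcommand\thati[1]{\widehat\theta^{(#1)}}
\newcommand\ttildei[1]{\widetilde\theta^{(#1)}}

\begin{document}

\title[Risk bounds for an adaptive nearest neighbor classifier]{A short proof of the risk bounds for an adaptive multiclass nearest neighbor classifier}
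\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{62H30, 62G08}
\keywords{multiclass classification, nearest neighbors, stagewise aggregation}

\begin{abstract}
We consider the multiclass classifier of Puchkin and Spokoiny, which aggregates nearest neighbor estimates by a sequence of tests, and give a short proof of its risk bounds. The main observation is that a test can reject only when the noise level is already below a multiple of the bias bound. It is therefore unnecessary to prove that any test accepts. The resulting pointwise bound is integrated directly, with no peeling over the margin or the density. The argument also gives a finite sample bound with a better dependence on the number of classes.
\end{abstract}

\maketitle

\section*{Introduction}

In multiclass classification, one is given a sample $S_n=\{(X_i,Y_i)\}_{i=1}^n$ of independent copies of a pair $(X,Y)$, where $X\in\mathcal X\subseteq\R^d$, $Y\in\{1,\dots,M\}$ and $M\geq2$. The risk of a rule $f$ is $R(f)=\p(Y\neq f(X))$. It is minimized by the Bayes rule
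\[
f^*(x)=\argmax_{1\leq m\leq M}\eta_m(x),\qquad \eta_m(x)=\p(Y=m\mid X=x),
\]
and the quality of $f$ is measured by the excess risk $\mathcal E(f)=R(f)-R(f^*)$.

Nearest neighbor rules replace $\eta_m(x)$ by a local frequency. In \cite{at07}, Audibert and Tsybakov showed that plug-in rules attain fast rates under the margin condition of \cite{mt99}. In \cite{cd14}, Chaudhuri and Dasgupta obtained finite sample bounds of this kind for nearest neighbors. In \cite{gkm16}, Gadat, Klein and Marteau allowed the density of $X$ to approach zero and showed that the number of neighbors should then depend on the test point. Data-driven local choices for two classes are studied in \cite{bdfm19,rk19,zl21}.

In \cite{ps20}, Puchkin and Spokoiny proposed multiclass spatial stagewise aggregation (MSSA), which builds on the procedure of Belomestny and Spokoiny \cite{bs07}. Their main theorem bounds the excess risk of MSSA in mean and with high probability. Its proof locates a random range of scales on which all tests accept, derives moment bounds, and converts them into risk bounds by two peeling arguments. We know of no other proof of this theorem.

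The present paper makes the following contributions:
\begin{itemize}
\item we prove the main theorem of \cite{ps20}, for the same procedure and the same critical values, using Hoeffding's inequality as the only quoted result;
\item we obtain it from a bound valid for every $n$, which allows the factor $M^3$ in the rates to be reduced to $M$, and $\log^2n$ to $\log n$, by lowering the critical values;
\item we make explicit two conditions in the statement, namely that the smoothness is at most one and that a sufficiently large $n$ depends on the confidence level, and we show that the theorem is false without either of them.
\end{itemize}

Section~\ref{notations} lists the assumptions and Section~\ref{algorithm} recalls the procedure. Section~\ref{results} states the results and compares the argument with earlier ones. The proof is in Appendix~\ref{proof}. Appendix~\ref{examples} contains the two counterexamples, which the proof does not use.

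\section{Preliminaries and notations}
\label{notations}

The setting is that of \cite{ps20}. Let $\varphi$ be the projection of $\R$ onto the interval $I_M=[\frac1{2M},1-\frac1{2M}]$, and put $\theta_m(x)=\varphi(\eta_m(x))$. Estimates $\that_m(x)$ of these values define the plug-in rule $\fhat(x)=\argmax_m\that_m(x)$. Ties in an argmax are resolved in a fixed way. Denote by $\Delta(x)$ the difference between the two largest of the numbers $\eta_1(x),\dots,\eta_M(x)$, and let
\[
\rho(x)=\eta_{f^*(x)}(x)-\eta_{\fhat(x)}(x)\in[0,1].
\]
Then $\mathcal E(\fhat)=\E_X\rho(X)\leq\p_X(\fhat(X)\neq f^*(X))$, and $\rho(x)\geq\Delta(x)$ whenever $\fhat(x)\neq f^*(x)$. As noticed in \cite{ps20}, the truncation costs only a factor of two.

\begin{proposition}
\label{plugin}
For every $x$, it holds that $\rho(x)\leq4\max_m|\that_m(x)-\theta_m(x)|$.
\end{proposition}

\begin{proof}
Omit $x$, and suppose that $m=\fhat(x)$ differs from $m^*=f^*(x)$. If $\eta_{m^*}>1-\frac1{2M}$, then $\eta_m<\frac1{2M}$ and $\theta_{m^*}-\theta_m=1-\frac1M\geq\frac12$. Otherwise, $\theta_{m^*}=\eta_{m^*}\geq\frac1M$ and $\theta_m\leq\eta_m\vee(\eta_{m^*}/2)$. In both cases $\theta_{m^*}-\theta_m\geq\rho/2$. The claim follows because $\that_{m^*}-\that_m\leq0$.
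\end{proof}

The estimates are built from a kernel $\mathscr K$ on $[0,\infty)$ and integers $1\leq n_1<\dots<n_K\leq n$. With constants $0<u_0<u<1$ and $a,b>0$, they satisfy
\begin{gather}
\label{a1}\tag{A1}
\mathscr K\text{ is non-increasing},\quad \mathscr K(0)=1,\quad \mathscr K(1)\geq\tfrac12,\quad \mathscr K(t)=0\text{ for }t>1,\\
\label{a2}\tag{A2}
2u_0\leq\frac{n_{k-1}}{n_k}\leq\frac u2\quad(2\leq k\leq K),\qquad n_1\leq a,\qquad n_K\geq bn^{2/(d+2)}.
\end{gather}
Fix a test point $x$, and let $h_k$ be the distance from $x$ to its $n_k$-th nearest neighbor. Put
\[
w_i^{(k)}=\mathscr K\Big(\frac{\|X_i-x\|}{h_k}\Big),\qquad
N_k=\sum_{i=1}^nw_i^{(k)},\qquad
\ttildei k_m(x)=\varphi\Big(\frac1{N_k}\sum_{i=1}^nw_i^{(k)}\II(Y_i=m)\Big).
\]
The law $\p_X$ of $X$ is assumed to have a Lebesgue density $p(x)$, so the distances $\|X_i-x\|$ are almost surely distinct. Hence exactly $n_k$ weights are non-zero, they lie in $[\frac12,1]$, and $n_k/2\leq N_k\leq n_k$.

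The distribution satisfies the smoothness, margin, minimal mass and tail assumptions:
\begin{align}
\label{a3}\tag{A3}
&|\eta_m(x)-\eta_m(x')|\leq L\|x-x'\|^\alpha, && x,x'\in\mathcal X,\ 1\leq m\leq M,\\
\label{a4}\tag{A4}
&\p_X(\Delta(X)<t)\leq Bt^\beta, && t>0,\\
\label{a5}\tag{A5}
&\p_X(\mathcal B(x,r))\geq\varkappa p(x)r^d, && x\in\operatorname{supp}(\p_X),\ 0<r\leq r_0,\\
\label{a6}\tag{A6}
&\p_X(p(X)<\varepsilon)\leq C\varepsilon^q, && 0<\varepsilon\leq\varepsilon_0.
\end{align}
Here $\mathcal B(x,r)$ is a Euclidean ball, $\beta\geq0$, and the other constants are positive. The exponent $q$ is called $p$ in \cite{ps20}. By continuity of its right-hand side, \eqref{a4} also bounds $\p_X(\Delta(X)\leq t)$. Replacing $C$ by $C\vee\varepsilon_0^{-q}$, we may assume that \eqref{a6} holds for all $\varepsilon>0$.

The rates involve the exponents
\[
s=\frac\alpha{2\alpha+d},\qquad \nu=\frac\alpha{\alpha\beta/q+2\alpha+d}\leq s.
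\]
We write $\lesssim$ for an inequality up to a factor that depends only on $d$ and the constants in \eqref{a2}--\eqref{a6}. In particular, this factor does not depend on $n$, $M$, $K$, or the quantities $\delta$, $z$, $p_0$ below.

\section{The algorithm}
\label{algorithm}

Let $\KL(t,t')=t\log\frac t{t'}+(1-t)\log\frac{1-t}{1-t'}$ be the Kullback--Leibler divergence of Bernoulli laws.

\begin{algo}[MSSA, \cite{ps20}]
Take critical values $z_1,\dots,z_K$ and a test point $x$. For each class $m$, start from $\thati1_m(x)=\ttildei1_m(x)$, and for $k=2,\dots,K$ set
\[
\thati k_m(x)=
\begin{cases}
\ttildei k_m(x),&\text{if }N_k\,\KL\big(\ttildei k_m(x),\thati{k-1}_m(x)\big)\leq z_k,\\
\thati{k-1}_m(x),&\text{otherwise}.
\end{cases}
\]
Put $\that_m(x)=\thati K_m(x)$ and return $\fhat(x)=\argmax_m\that_m(x)$.
\end{algo}

We call step $k$ \emph{accepted} in the first case and \emph{rejected} in the second. Step 1 counts as accepted.

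The function $\KL(\cdot,t')$ and its derivative vanish at $t'$, and its second derivative $1/(t(1-t))$ lies between $4$ and $4M$ on $I_M$. Taylor's formula therefore gives
\begin{equation}
\label{kl}
2(t-t')^2\leq\KL(t,t')\leq2M(t-t')^2,\qquad t,t'\in I_M.
\end{equation}

\section{Theoretical properties of the MSSA procedure}
\label{results}

\subsection{Main result}

For a confidence level $\delta\in(0,1)$, denote $\Lambda=\log(12KM/\delta)$.

\begin{theorem}[{\cite[Theorem 3.1]{ps20}}]
\label{main}
Assume \eqref{a1}--\eqref{a6} with $\alpha\in(0,1]$ and $q>s$, and run MSSA with $z_1=\dots=z_K=8M^2\Lambda/u_0$. Each of the following statements holds for all sufficiently large $n$.
\begin{enumerate}
\item[(i)] If $p(x)\geq p_0>0$ on $\operatorname{supp}(\p_X)$ and $\delta=\big(\frac{M^3\log n}{np_0}\big)^{s(2+\beta)}$, then
\[
\E_{S_n}\mathcal E(\fhat)\lesssim\Big(\frac{M^3\log n}{np_0}\Big)^{s(1+\beta)}.
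\]
\item[(ii)] If $\delta=\psi_*^{r_*}$, where $\psi_*=\big(\frac{M^3\log^2n}n\big)^\nu$ and $r_*=\log\psi_*^{-1}$, then
\[
\E_{S_n}\mathcal E(\fhat)\lesssim\Big(\frac{M^3\log^2n}n\Big)^{\nu(1+\beta)}.
\]
\item[(iii)] For any given $\delta\in(0,1)$, with probability at least $1-\delta$ over $S_n$,
\[
\mathcal E(\fhat)\leq\p_X\big(\fhat(X)\neq f^*(X)\big)\lesssim\delta+\Big(\frac{M^3\Lambda}n\Big)^{\nu\beta}.
\]
\end{enumerate}
\end{theorem}

We deduce this from a bound that places no restriction on $n$.

\begin{theorem}
\label{finite}
Assume \eqref{a1}--\eqref{a5} with any $\alpha>0$; the lower bound on $n_K$ may be dropped. Let $\delta\in(0,1)$ and $z_1=\dots=z_K=z\geq16M\Lambda/u_0$. Suppose that either
\begin{enumerate}
\item[(a)] $p(x)\geq p_0>0$ on $\operatorname{supp}(\p_X)$, and $\psi=(z/(np_0))^s$, or
\item[(b)] \eqref{a6} holds with $q>s$, and $\psi=(z/n)^\nu$.
\end{enumerate}
Then
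\begin{equation}
\label{mean}
\E_{S_n}\mathcal E(\fhat)\lesssim\delta^2+\psi^{1+\beta}+\Big(\frac{\log M}{n_K}\Big)^{(1+\beta)/2},
\end{equation}
and, with probability at least $1-\delta$ over $S_n$,
\begin{equation}
\label{deviation}
\p_X\big(\fhat(X)\neq f^*(X)\big)\lesssim\delta+\psi^\beta+\Big(\frac\Lambda{n_K}\Big)^{\beta/2}.
\end{equation}
\end{theorem}

We add three comments. First, Theorem~\ref{finite} admits smaller critical values than Theorem~\ref{main}. Under the assumptions of the latter and for $M\leq n$, the choice $z=16M\Lambda/u_0$ with $\delta=n^{-1-\beta}$ gives the rate $(M\log n/n)^{\nu(1+\beta)}$ in place of that in (ii).

Second, the range $\alpha\in(0,1]$ is named in Section 3.2 of \cite{ps20}, although it is not repeated in the theorem there. It cannot be enlarged under \eqref{a2}, see Appendix~\ref{ex-alpha}. For $\alpha>1$, our proof of Theorem~\ref{main} applies as soon as $n_K\geq bn^{2s}$.

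Third, the sample size required in (iii) depends on $\delta$. For $\beta>0$, it suffices that $n^{2(s-\nu)}\geq\Lambda$. Some condition of this kind is necessary, see Appendix~\ref{ex-delta}. If $n_K\gtrsim n$, then \eqref{deviation} gives (iii) for all $n$ and $\delta$. The version of (iii) with $q=\infty$, remarked on in \cite{ps20}, follows from case (a) with a constant depending on $p_0$, because for $\beta>0$ the last term of \eqref{deviation} is eventually smaller than $\delta$.

\subsection{Comparison with earlier proofs}

The proof in \cite{ps20} defines a random index $k^*$ at which the small bias region ends, bounds $n_{k^*}$ from below, and shows that all steps up to $k^*$ are accepted with high probability. Lemma~\ref{reject} replaces these three steps by one deterministic inequality, valid at every scale. This also matters for the dependence on $M$. The number of neighbors used in Appendix A.2 of \cite{ps20} contains a power of $M$ that is absent from the lower bound on $n_{k^*}$ proved there, and it may exceed $n_K$. We need no comparison with $n_{k^*}$, and the end of the grid is accounted for by the last terms of \eqref{mean} and \eqref{deviation}.

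To pass to the mean excess risk, the authors of \cite{ps20} peel over the margin, in the manner of \cite{at07}, and then over the density, using moments of order $\log n$. We use only the monotonicity of $t\mapsto t\,\II(\Delta(x)\leq t)$ and one tail integral. Both types of densities are treated together.

Several ingredients are borrowed. The geometric bound on the late steps is the stability property of \cite{bs07}, also used in \cite{ps20}. Arguing deterministically once the noise is bounded is standard for Lepski's method \cite{l90}, see \cite{ps05,m06}, and the first half of Lemma~\ref{reject} is a contrapositive form of the usual propagation argument. Counting the points of a fixed ball, and applying Markov's inequality to a pointwise failure probability $\delta^2$, follow \cite{cd14}. Outside \cite{ps20}, the closest result to Lemma~\ref{pointwise} that we know is Theorem 2 of Reeve and Kab\'an \cite{rk19}. It gives a pointwise bound of the same form for a different rule, based on intersecting confidence intervals.

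\appendix

\section{Proof of Theorems \ref{main} and \ref{finite}}
\label{proof}

Step 1 bounds $\rho(x)$ at a fixed point. Steps 2 and 3 integrate this bound and prove Theorem~\ref{finite}, whose assumptions are in force until then. Step 4 substitutes the parameters of Theorem~\ref{main}.

\subsection{Step 1: a pointwise bound}

Denote $\sigma_j=\sqrt{2\Lambda/n_j}$. The first lemma is deterministic. It concerns one point $x$ and one class $m$, which we omit from the notation.

\begin{lemma}
\label{reject}
Let $1\leq k\leq K$ and $D\geq0$ be such that $|\ttildei j-\theta|\leq D+\sigma_j$ for all $j\leq k$. Then
\[
|\that-\theta|\leq\max\big\{|\ttildei k-\theta|,\,4D\big\}+\sum_{j=k+1}^K\sqrt{z/n_j}.
\]
\end{lemma}

\begin{proof}
Let $j$ be the last accepted step among the first $k$, so that $\thati k=\thati j=\ttildei j$. If $j<k$, then step $j+1$ was rejected, and \eqref{a2} and \eqref{kl} give
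\[
\frac{16M\Lambda}{u_0}\leq z<N_{j+1}\,\KL\big(\ttildei{j+1},\ttildei j\big)\leq\frac{n_j}{2u_0}\cdot2M\,(2D+2\sigma_j)^2.
\]
This says that $\sqrt2\,\sigma_j<D+\sigma_j$. Hence $\sigma_j<3D$ and $|\ttildei j-\theta|\leq4D$. Whether $j<k$ or $j=k$, the maximum in the statement thus bounds $|\thati k-\theta|$. By \eqref{kl}, each later step $i$ moves the estimate by at most $\sqrt{z/(2N_i)}\leq\sqrt{z/n_i}$.
\end{proof}

Next, define the local rate and the noise at scale $k$ by
\[
\tau(x)=\Big(\frac z{np(x)}\Big)^s,\qquad
\xi_k(x)=\max_m\Big|\frac1{N_k}\sum_{i=1}^nw_i^{(k)}\big(\II(Y_i=m)-\eta_m(X_i)\big)\Big|.
\]
Hoeffding's inequality \cite{h63} states that a sum of independent centered variables, taking values in intervals of lengths $w_i$, exceeds $y>0$ in absolute value with probability at most $2\exp(-2y^2/\sum_iw_i^2)$. Apply it to each class, conditionally on $X_1,\dots,X_n$. Since $\sum_i(w_i^{(k)})^2\leq N_k$ and $2N_k\geq n_k$, we get
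\begin{equation}
\label{noise}
\p_{S_n}(\xi_k(x)>t)\leq2Me^{-n_kt^2},\qquad t>0.
\end{equation}

\begin{lemma}
\label{pointwise}
There is a constant $c\lesssim1$ such that, for $\p_X$-almost every $x$, with probability at least $1-\delta^2$ over $S_n$,
\begin{equation}
\label{good}
\rho(x)\leq\max\{c\tau(x),\,8\xi_K(x)\}\qquad\text{and}\qquad\xi_K(x)\leq\sigma_K.
\end{equation}
\end{lemma}

\begin{proof}
Fix $x\in\mathcal X\cap\operatorname{supp}(\p_X)$ with $p(x)>0$ and omit it from the notation. By \eqref{noise}, outside an event of probability at most $2KMe^{-2\Lambda}$, we have $\xi_j\leq\sigma_j$ for all $j$. Note that $(2KM+1)e^{-2\Lambda}\leq\delta^2$.

Let $\tau_0=\min\{a^{-1/2},(\varkappa r_0^d/4)^{\alpha/d}\}$. If $\tau>\tau_0$, then $\rho\leq1\leq\tau/\tau_0$, and we are done. Otherwise, put
\[
\ell=z/\tau^2\geq az\geq n_1\vee2\Lambda,\qquad r=(4/\varkappa)^{1/d}\tau^{1/\alpha}\leq r_0.
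\]
The number $T$ of sample points in $\mathcal B(x,r)$ is binomial, and \eqref{a5} gives $\E T\geq4np(x)\tau^{d/\alpha}=4\ell$. Hence
\[
\p_{S_n}(T<\ell)\leq e^\ell\,\E e^{-T}\leq e^{\ell-(1-1/e)\E T}\leq e^{-\ell}\leq e^{-2\Lambda}.
\]
So, with probability at least $1-\delta^2$, both $T\geq\ell$ and $\xi_j\leq\sigma_j$ for all $j$. We work on this event.

Let $k$ be the largest index with $n_k\leq\ell$. The $n_k$ nearest neighbors of $x$ lie in $\mathcal B(x,r)$. As $\varphi$ is $1$-Lipschitz, \eqref{a3} gives $|\ttildei j_m-\theta_m|\leq Lr^\alpha+\xi_j$ for all $m$ and all $j\leq k$. Lemma~\ref{reject} with $D=Lr^\alpha$ now yields
\[
\max_m|\that_m-\theta_m|\leq4Lr^\alpha+\xi_k+\sum_{j=k+1}^K\sqrt{z/n_j}.
\]
If $k=K$, the sum is empty and $\xi_k=\xi_K$. If $k<K$, then $n_{k+1}>\ell$. By \eqref{a2}, the sum is then at most $\tau\sum_{i\geq0}2^{-i/2}\leq4\tau$, and $\xi_k\leq\sigma_k\leq\sqrt{\Lambda/(u_0\ell)}\leq\tau$. In both cases, Proposition~\ref{plugin} gives $\rho\leq16Lr^\alpha+20\tau+4\xi_K$. Since $r^\alpha=(4/\varkappa)^{\alpha/d}\tau$, this implies \eqref{good}.
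\end{proof}

\subsection{Step 2: the mean excess risk}

We first check that
\begin{equation}
\label{tail}
\p_X(\tau(X)>\psi)\lesssim\psi^\beta,\qquad \E_X\,\tau(X)\II(\tau(X)>\psi)\lesssim\psi^{1+\beta}.
\end{equation}
In case (a), $\tau\leq\psi$ and both quantities vanish. In case (b), $(z/n)^q=\psi^{\beta+q/s}$, so \eqref{a6} gives
\[
\p_X(\tau(X)>t)=\p_X\Big(p(X)<\frac z{nt^{1/s}}\Big)\leq C\psi^\beta(\psi/t)^{q/s},\qquad t>0.
\]
Taking $t=\psi$ proves the first bound. The second quantity equals $\psi\,\p_X(\tau>\psi)+\int_\psi^\infty\p_X(\tau>t)\,dt$, which is at most $\frac{Cq}{q-s}\psi^{1+\beta}$.

Now let $g_x(t)=t\,\II(\Delta(x)\leq t)$ for $t\geq0$. This function is non-decreasing, $\rho(x)=g_x(\rho(x))$, and $\E_Xg_X(t)\leq Bt^{1+\beta}$ by \eqref{a4}. Since $\rho\leq1$, Lemma~\ref{pointwise} gives
\[
\E_{S_n}\mathcal E(\fhat)\leq\delta^2+\E_X\,g_X(c\tau(X))+\E_X\E_{S_n}\,g_X(8\xi_K(X)).
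\]
By \eqref{tail}, the second term is at most $\E_Xg_X(c\psi)+c\,\E_X\tau\II(\tau>\psi)\lesssim\psi^{1+\beta}$.

For the third term, let $\zeta=\sqrt{(\log(2M)+V)/n_K}$, where $V$ is a standard exponential variable independent of $X$. Then $\p(\zeta>t)=1\wedge2Me^{-n_Kt^2}$, so by \eqref{noise} the same variable $\zeta$ stochastically dominates $\xi_K(x)$ for every $x$. As $g_x$ is non-decreasing, the third term is at most
\[
\E\,g_X(8\zeta)\leq B\,\E(8\zeta)^{1+\beta}\lesssim\Big(\frac{\log M}{n_K}\Big)^{(1+\beta)/2}.
\]
This proves \eqref{mean}.

\subsection{Step 3: a bound with high probability}

Let $G$ be the random set of points at which \eqref{good} fails. Lemma~\ref{pointwise} and Fubini's theorem give $\E_{S_n}\p_X(G)\leq\delta^2$. By Markov's inequality, $\p_X(G)\leq\delta$ with probability at least $1-\delta$. If $\fhat(x)\neq f^*(x)$, then $x\in G$, or $\tau(x)>\psi$, or $\Delta(x)\leq\rho(x)\leq c\psi\vee8\sigma_K$. On the event $\{\p_X(G)\leq\delta\}$, we therefore have
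\[
\p_X\big(\fhat(X)\neq f^*(X)\big)\leq\delta+\p_X(\tau(X)>\psi)+B(c\psi\vee8\sigma_K)^\beta.
\]
Together with \eqref{tail}, this proves \eqref{deviation} and completes the proof of Theorem~\ref{finite}.

\subsection{Step 4: the parameters of Theorem \ref{main}}

Since $M\geq2$, the value $z=8M^2\Lambda/u_0$ is allowed in Theorem~\ref{finite}. Let $n\geq3$, and recall that $K\leq n$. As $\alpha\leq1$, \eqref{a2} gives $n_K\geq bn^{2s}$. Since $\log M\lesssim M^{6s}$, it follows that
\begin{equation}
\label{last}
\sqrt{(\log M)/n_K}\lesssim(M^3/n)^s.
\end{equation}

(i) Take $n$ so large that $\delta<1$. Assumption \eqref{a5} with $r=r_0$ shows that $p_0\lesssim1$. Thus $M\leq np_0\lesssim n$ and $\log(1/\delta)\lesssim\log n$, whence $z\lesssim M^2\log n$. By this, \eqref{last} and the choice of $\delta$, each term of \eqref{mean} in case (a) is $\lesssim(M^3\log n/(np_0))^{s(1+\beta)}$.

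(ii) Take $n$ so large that $r_*\geq1+\beta$. Then $1/n\leq\psi_*<1$, $M\leq n$ and $\delta\leq\psi_*^{1+\beta}$. Also, $\log(1/\delta)=r_*^2\leq\log^2n$, whence $z\lesssim M^2\log^2n$ and $\psi\lesssim\psi_*$ in case (b). Finally, $(M^3/n)^s\leq\psi_*$ because $\nu\leq s$. So each term of \eqref{mean} is $\lesssim\psi_*^{1+\beta}$.

(iii) The claim is trivial for $\beta=0$. For $\beta>0$, we have $\nu<s$, so $\Lambda\leq\log(12nM/\delta)\leq n^{2(s-\nu)}$ for large $n$. Then $\Lambda/n_K\lesssim n^{-2\nu}$, and the last two terms of \eqref{deviation} in case (b) are $\lesssim(M^2\Lambda/n)^{\nu\beta}$. \qed

\section{Two counterexamples}
\label{examples}

In both examples, $d=1$, $M=3$, $X$ is uniform on $[0,1]$, and the vector $\eta=(\eta_1,\eta_2,\eta_3)$ does not depend on $x$. We take $n_k=4^{k-1}$ and let $K$ be the first index with $n_K\geq n^{2/3}$. For large $n$, assumptions \eqref{a2}, \eqref{a3}, \eqref{a5} and \eqref{a6} hold for all $\alpha$ and $q$, with constants independent of $n$.

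\subsection{Theorem \ref{main} does not extend to $\alpha>1$}
\label{ex-alpha}

Let $\beta=0$, $B=1$, $t=1/(7\sqrt{n_K})$ and $\eta^\pm=(\frac13\pm t,\frac13\mp t,\frac13)$. Given $X_1,\dots,X_n$, the prediction $\fhat(x)$ depends on $n_K$ independent labels. The Kullback--Leibler divergence between their joint laws under $\eta^+$ and $\eta^-$ is
\[
2n_Kt\log\frac{1+3t}{1-3t}\leq21n_Kt^2<\frac12.
\]
By Pinsker's inequality, the total variation distance is at most $\frac12$, so $\p_+(\fhat(x)\neq1)+\p_-(\fhat(x)=1)\geq\frac12$. Each of these errors costs at least $t$. For one of the two distributions, therefore, $\E_{S_n}\mathcal E(\fhat)\geq t/4\gtrsim n^{-1/3}$. For $\alpha>1$, the bounds in (i) and (ii) would be $o(n^{-1/3})$.

\subsection{The sample size in Theorem \ref{main}(iii) must depend on $\delta$}
\label{ex-delta}

Let $\eta=(\frac12,\frac14,\frac14)$, $\alpha=1$, $\beta=q=8$ and $B=4^8$, so that \eqref{a4} holds and $\nu\beta=2$. For $\delta=16^{-n_K}/4$, we have $\Lambda\lesssim n^{2/3}$, and the bound in (iii) is $O(n^{-2/3})$.

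By Markov's inequality, with probability at least $\frac12$ the interval $J=[0,n_K/(2n)]$ contains fewer than $n_K$ sample points. Independently, with probability $16^{-n_K}$, the $2n_K$ leftmost sample points all have label $2$. When both events occur, the $n_K$ nearest neighbors of every $x\in J$ are among these points, so $\fhat=2$ on $J$. Hence, with probability at least $2\delta$,
\[
\mathcal E(\fhat)\geq\frac{n_K}{8n}\geq\frac{n^{-1/3}}8.
\]
Thus, however large $n$ is, (iii) cannot hold for all $\delta$ with a common constant.

\end{document}
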